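\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{Interactive Fixed Effects and Multiplicative Noise Identify Panel Dynamics under Persistent Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a dynamic panel with interactive fixed effects whose outcome is reported with a random slope and an additive error. Both errors may have serial dependence of unknown form, so that no lag is a valid instrument. We show that the factor and the random slope together identify the dynamic coefficient, although neither does so alone. We give explicit $\sqrt{NT}$-consistent estimators with centered normal limits. For serially independent slopes with variance $\sigma^2$, the minimax rate is $\min\{1,1/(\sigma^2\sqrt{NT})\}$, so it improves as the reports become noisier.

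JEL Classification: C23, C26
\end{abstract}

\section{Introduction}

The subject of this paper is a latent panel autoregression with interactive fixed effects, observed through a report that contains a multiplicative and an additive error:
\begin{eqnarray}
Y_{it}^{\ast} &=& \alpha_0 Y_{it-1}^{\ast}+\lambda_i f_t+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \label{latent}\\
Y_{it} &=& \gamma_i+g_{it}Y_{it}^{\ast}+v_{it},\qquad g_{it}=1+w_{it}. \label{report}
\end{eqnarray}
Only $Y_{it}$ is observed, $N$ and $T$ are large, and the parameter of interest is $\alpha_0$.\footnote{That the slope $g_{it}$ has mean one is a normalization. Any nonzero mean, even a unit specific one, can be absorbed into the scale of $\lambda_i$ and $\epsilon_{it}$.}

This is the non-classical measurement error model of Lee, Moon and Weidner (2012) (hereafter LMW). They take $w_{it}$ and $v_{it}$ to be independent over time and use $Y_{it-2},Y_{it-3},\dots$ as instruments. Validation studies, however, find that errors in reported earnings are serially correlated (Bound and Krueger, 1991; Gottschalk and Huynh, 2010), which makes the lags invalid. For example, take $\alpha_0=0.2$, $\Var(\epsilon_{it})=1$ and $\Var(v_{it})=0.4$, as in the simulations of LMW, but let $v_{it}$ be an AR(1) process with coefficient $0.8$. Even if the factor is removed without error, the moment condition based on $Y_{it-2}$ is then solved by $\alpha\approx0.56$.

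We ask whether $\alpha_0$ can be estimated when the form of the serial dependence in the reporting errors is left unspecified. This looks impossible, because an AR(1) process cannot be separated from an unknown stationary process that is added to it. Yet the two features of the model that appear to be complications, the factor and the random slope, solve the problem when they occur together. The random slope makes the size of the reporting error depend on $Y_{it}^{\ast}$ but not on $v_{it}$. The factor moves $Y_{it}^{\ast}$ in a way that can be measured. As a result, the part of the squared residual that co-moves with the factor is a second measurement of the latent variable, and it is free of $v_{it}$.

The paper has three main results. First, we construct $\sqrt{NT}$-consistent estimators of $\alpha_0$ with centered normal limits and consistent standard errors. In the most general version, both errors are serially dependent, $v_{it}$ may depend on past, present and future shocks $\epsilon_{is}$, and the error distributions differ across units. The value $\alpha_0=0$, at which lagged instruments are irrelevant, is allowed. Secondly, identification fails if either the factor or the slope is constant, and second moments do not suffice even when both vary. Thirdly, we find how much multiplicative noise is needed. For serially independent slopes with variance $\sigma^2$, uniformly consistent estimation is possible if and only if $\sigma^4NT\to\infty$.

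Earlier panel methods restrict the dependence of the error or use outside information, following Griliches and Hausman (1986). Hu, Moffitt and Sasaki (2019) separate a unit root component from a finite order ARMA component. For short panels with interactive effects, Bai and Mones (2026) and Hayakawa and Yamagata (2026) allow for moving average errors. Both rely on second moments, which cannot answer our question (Theorem~\ref{t.necessity}).

Our construction draws on several earlier ideas. Higher moments serve as instruments in Lewbel (1997) and Jiang (2025), where the latent variables are skewed, and heteroskedasticity does so in Lewbel (2012). In our model $\epsilon_{it}$ may be Gaussian and $v_{it}$ may be skewed. Schennach (2007) and Ben-Moshe, D'Haultf\oe uille and Lewbel (2017) exploit an observed variable that shifts a mismeasured regressor; the estimated factor has this role here. We also use the moment argument of Beran and Hall (1992) for random coefficients. We know of no earlier work in which a multiplicative error is used to separate latent dynamics from a persistent additive error.

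\section{Estimation}

Let $F_t=\sum_{s\ge0}\alpha_0^sf_{t-s}$ and $\xi_{it}=\sum_{s\ge0}\alpha_0^s\epsilon_{it-s}$, so that the stationary solution of \eqref{latent} is $Y_{it}^{\ast}=\lambda_iF_t+\xi_{it}$. The sample includes the initial dates $t=-1,0$. We write $E_\ast$ and $\Var_\ast$ for moments conditional on the factor path and on the time invariant characteristics of the units. The calculations below use conditions that are stated formally in Section 3: the errors are stationary with a distribution that does not depend on the factor, $\{w_{it}\}$ is independent of $\{(\epsilon_{it},v_{it})\}$, and $\epsilon_{it}$ is serially uncorrelated.

Both estimators start from principal components. Let $\tilde Y_{it}=Y_{it}-T^{-1}\sum_{s=1}^TY_{is}$, collect the dates $1,\dots,T$ in the $N\times T$ matrix $\tilde Y$, and let $\hat\lambda$ be a leading eigenvector of $M=\tilde Y\tilde Y'/(NT)$ with $\hat\lambda'\hat\lambda=N$. For $t=-1,\dots,T$ define
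\[
\hat F_t=\frac1N\sum_{i}\hat\lambda_i\tilde Y_{it},\qquad \hat C_{it}=\hat\lambda_i\hat F_t,\qquad \hat e_{it}=\tilde Y_{it}-\hat C_{it}.
\]

\noindent\textbf{Serially independent slopes:} Suppose that $w_{it}$ is iid over $t$ with variance $\sigma_{wi}^2$, and that $\epsilon_{it}$ is uncorrelated with past values of $v_{it}$. With $z_{it}=\xi_{it}+v_{it}$, the residual is $e_{it}=Y_{it}-E_\ast Y_{it}=z_{it}+w_{it}Y_{it}^{\ast}$. For $k\ge1$, every term of $e_{it}^2e_{it-k}$ that is linear in $w_{it}$ or in $w_{it-k}$ has mean zero. Hence
\begin{eqnarray}
E_\ast(e_{it}^2e_{it-k}) &=& E_\ast(z_{it}^2z_{it-k})+\sigma_{wi}^2E_\ast\left[(\lambda_iF_t+\xi_{it})^2z_{it-k}\right] \notag\\
&=& a_{ik}+2\sigma_{wi}^2\,c_i\,\alpha_0^{k-1}\,\lambda_iF_t, \label{third}
\end{eqnarray}
where $c_i=E_\ast(\xi_{it}z_{it-1})$ and $a_{ik}$ does not depend on $t$. The coefficient on $\lambda_iF_t$ decays in $k$ at the rate $\alpha_0$, whatever the autocorrelations of $v_{it}$ are. This leads to the \emph{simple estimator}
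\begin{equation}
\hat\alpha_S=\frac{\sum_{i=1}^N\sum_{t=1}^T\hat C_{it}\,\hat e_{it}^2\,\hat e_{it-2}}{\sum_{i=1}^N\sum_{t=1}^T\hat C_{it}\,\hat e_{it}^2\,\hat e_{it-1}}. \label{simple}
\end{equation}

\noindent\textbf{The general case:} Now drop both restrictions. The factor can be learned only up to location and scale, so let $F_t^\dagger=(F_t-a)/h$ with $h\neq0$. Then \eqref{report} is a random coefficient regression,
\begin{equation}
Y_{it}=A_{it}+B_{it}F_t^\dagger,\qquad B_{it}=h\lambda_ig_{it},\qquad A_{it}=(\gamma_i+v_{it})+g_{it}(a\lambda_i+\xi_{it}). \label{rc}
\end{equation}
The moments of its coefficients appear in
\begin{equation}
E_\ast\left(Y_{it}^jY_{it-1}^k\right)=\sum_{b=0}^j\sum_{d=0}^k\binom jb\binom kd E_\ast\left(A_{it}^{j-b}B_{it}^bA_{it-1}^{k-d}B_{it-1}^d\right)(F_t^\dagger)^b(F_{t-1}^\dagger)^d. \label{reg}
\end{equation}
Let $\theta_i$ collect the moments on the right for $(j,k)\in\{0,1,2\}^2\cup\{(3,0),(4,0)\}$.

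The key observation is that the intercept $A_{it}$ follows a second random coefficient regression, in which the regressor is the slope $B_{it}$. If $\lambda_i\ne0$, then $A_{it}=(\gamma_i+v_{it})+B_{it}\zeta_{it}$ with $\zeta_{it}=(a\lambda_i+\xi_{it})/(h\lambda_i)$, and $\{B_{it}\}$ is independent of $\{(v_{it},\zeta_{it})\}$. Conditional on $\{B_{it}\}$, each of the following outcomes therefore has a mean that is exactly linear in the listed regressors.
\[
\begin{array}{c|c|c|c}
j & \text{outcome} & \text{regressors} & \text{last coefficient }\pi_j\\ \hline
1 & A_{it} & 1,\ B_{it} & E_\ast\zeta_{it}\\
2 & A_{it}^2 & 1,\ B_{it},\ B_{it}^2 & E_\ast\zeta_{it}^2\\
3 & A_{it}A_{it-1} & 1,\ B_{it},\ B_{it-1},\ B_{it}B_{it-1} & E_\ast\zeta_{it}\zeta_{it-1}
\end{array}
\]
It follows that $\pi_3-\pi_1^2=\alpha_0(\pi_2-\pi_1^2)$. Let $d_j$ be the determinant of the second moment matrix of the regressors in row $j$, and let $\nu_j$ be the numerator in Cramer's rule for the last coefficient. Both are polynomials in $\theta_i$, and $\nu_j=d_j\pi_j$ holds even when $d_j=0$. Define
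\[
P(\theta_i)=d_2(\nu_3d_1^2-\nu_1^2d_3),\qquad Q(\theta_i)=d_3(\nu_2d_1^2-\nu_1^2d_2).
\]
These polynomials are homogeneous of degree 16 in the scale of $B_{it}$, and
\begin{equation}
P(\theta_i)=\alpha_0Q(\theta_i),\qquad Q(\theta_i)=(h\lambda_i)^{16}\,\Gamma_i\Var_\ast(\xi_{it}), \label{PQ}
\end{equation}
where $\Gamma_i\ge0$ is $d_1^2d_2d_3$ computed with $g_{it}$ in place of $B_{it}$. If $\lambda_i=0$, then $B_{it}=0$ and \eqref{PQ} holds trivially. Let $\hat\theta_i$ be obtained from the time series OLS regressions \eqref{reg} for unit $i$, with $\hat F_t$ in place of $F_t^\dagger$. The \emph{general estimator} is
\begin{equation}
\hat\alpha_G=\sum_{i=1}^NP(\hat\theta_i)\Big/\sum_{i=1}^NQ(\hat\theta_i). \label{general}
\end{equation}

\noindent\textbf{Bias correction and standard errors:} Let $\hat\alpha$ be either estimator, and let $N$ and $T$ be even. Write $\bar\alpha_{N/2}$ for the average of the estimates from the two halves of the units, $\bar\alpha_{T/2}$ for the average from the first and second half of the dates, and $\hat\alpha_{(-i)}$ for the estimate without unit $i$. Principal components are recomputed in each subsample. Define
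\[
\tilde\alpha=3\hat\alpha-\bar\alpha_{N/2}-\bar\alpha_{T/2},\qquad \widehat{se}^{\,2}=\sum_{i=1}^N\left(\hat\alpha_{(-i)}-\hat\alpha\right)^2.
\]
The correction is the split-panel jackknife of Dhaene and Jochmans (2015), in the two-way form of Fern\'andez-Val and Weidner (2016). Okui and Yanagi (2019) use a split in time for functions of unit level moments.

\section{Asymptotic Results}

All limits are taken as $N,T\to\infty$ with $N/T\to\kappa^2$, where $0<\kappa<\infty$.

\begin{assumption}\label{a.basic}
(i) $|\alpha_0|<1$, and $\{f_t\}$ is strictly stationary, ergodic and bounded. (ii) The units have iid types $\tau_i$, independent of $\{f_t\}$. The type determines $\gamma_i$ and $\lambda_i$, which are bounded, and the law of a strictly stationary mean zero process. Given the types and $\{f_t\}$, the processes $\{(\epsilon_{it},w_{it},v_{it})\}_t$ have these laws and are independent across $i$. (iii) Uniformly over types, these processes have bounded moments of each order, and their strong mixing coefficients decay faster than any power of the lag. (iv) Given the type, $\{w_{it}\}$ is independent of $\{(\epsilon_{it},v_{it})\}$, and $\epsilon_{it}$ is serially uncorrelated. (v) $\Sigma_\lambda=E\lambda_i^2>0$ and $\Sigma_F=\Var(F_t)>0$.
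\end{assumption}

Part (iii) requires the dependence to die out, but imposes no model on it. Part (v) says that the factor is strong and varies over time. The next two assumptions are alternatives, one for each estimator.

\begin{assumption}\label{a.simple}
Given the type, $w_{it}$ is iid over $t$ and $E_\ast(\epsilon_{it}v_{is})=0$ for $s<t$. Moreover, $E(\lambda_i^2\sigma_{wi}^2c_i)\neq0$.
\end{assumption}

\begin{assumption}\label{a.general}
(i) The variables $F_t^b$, $0\le b\le4$, are linearly independent, and so are the variables $F_t^bF_{t-1}^d$, $0\le b,d\le2$. (ii) With positive probability, the type is such that $\lambda_i\ne0$, $\Var_\ast(\epsilon_{it})>0$, and the distribution of $w_{it}$ has no atoms.
\end{assumption}

If $\{v_{it}\}$ is independent of $\{\epsilon_{it}\}$, then $c_i=\alpha_0\Var_\ast(\xi_{it})$. In that case the relevance condition in Assumption~\ref{a.simple} requires $\alpha_0\ne0$, as in LMW. Assumption~\ref{a.general} restricts neither $\alpha_0$ nor $v_{it}$. Its first part holds whenever the support of $(F_t,F_{t-1})$ has an interior point. Its second part concerns only a fraction of the units, and we need not know which ones.

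\begin{theorem}\label{t.main}
Let Assumption~\ref{a.basic} hold. Suppose that either $\hat\alpha=\hat\alpha_S$ and Assumption~\ref{a.simple} holds, or $\hat\alpha=\hat\alpha_G$ and Assumption~\ref{a.general} holds. Then there are finite constants $\beta_1$, $\beta_2$ and $\Omega$ such that
\[
\sqrt{NT}(\hat\alpha-\alpha_0)\Rightarrow\mathcal N\left(\kappa^{-1}\beta_1+\kappa\beta_2,\ \Omega\right),\qquad
\sqrt{NT}(\tilde\alpha-\alpha_0)\Rightarrow\mathcal N(0,\Omega),
\]
and $NT\,\widehat{se}^{\,2}\to_p\Omega$.
\end{theorem}

Whenever $\Omega>0$, the interval $\tilde\alpha\pm1.96\,\widehat{se}$ thus has asymptotic coverage 95\%. No lag length or bandwidth has to be chosen. The next theorem shows that the random slope, the time varying factor and the use of higher moments are all needed.

\begin{theorem}\label{t.necessity}
(a) Fix a stationary, ergodic, bounded and nondegenerate law for $\{F_t\}$, and let $\sigma\in[0,1]$. There is a family of models indexed by $\alpha_0\in[1/4,3/4]$ that satisfy Assumption~\ref{a.basic}, with mutually independent Gaussian error processes and $w_{it}\sim iid\ \mathcal N(0,\sigma^2)$, such that the means and covariances of $\{Y_{it}\}$ given $\{F_t\}$ do not depend on $\alpha_0$. If $\sigma=0$, the law of $\{Y_{it}\}$ does not depend on $\alpha_0$.

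(b) For any two values in $(-1,1)$, there are models with these values of $\alpha_0$, constant $f_t$ and $w_{it}\sim iid\ \mathcal N(0,1)$ that satisfy Assumption~\ref{a.basic}(i)--(iv) and generate the same law of $\{Y_{it}\}$.
\end{theorem}

Part (b) shows that conventional individual effects cannot replace the factor. Part (a) raises the question of how close to classical the measurement error can be. Fix a law for $\{F_t\}$ as in (a), and fix bounds in Assumption~\ref{a.basic}(ii)--(iii) that are large enough to admit the families in (a). For $0<\sigma\le1$, let $\mathcal M(\sigma)$ consist of all models with this law and these bounds that satisfy Assumptions~\ref{a.basic} and~\ref{a.simple} with
\[
\sigma_{wi}=\sigma,\qquad|\alpha_0|\le3/4,\qquad\Sigma_\lambda\ge1/2,\qquad|E(\lambda_i^2c_i)|\ge1/56.
\]
The numerical values are chosen for convenience. Put $r_{NT}(\sigma)=\min\{1,1/(\sigma^2\sqrt{NT})\}$.

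\begin{theorem}\label{t.rate}
(a) Along every sequence $\sigma=\sigma_{NT}\in(0,1]$ and every sequence of models in $\mathcal M(\sigma)$, the estimator $\hat\alpha_S$, truncated to $[-1,1]$, has error $O_p(r_{NT}(\sigma))$.

(b) There is $c>0$ such that, for all $N$, $T$, $\sigma$ and every estimator $\check\alpha$,
\[
\sup_{\mathcal M(\sigma)}\Pr\left(|\check\alpha-\alpha_0|\ge c\,r_{NT}(\sigma)\right)\ge3/8 .
\]
This holds even if $F_t$ and $\lambda_i$ are observed.
\end{theorem}

The ratio \eqref{simple} therefore attains the minimax rate jointly in the sample size and in $\sigma$, without knowledge of $\sigma$. The standard deviation of the slope may shrink to zero, provided that it does so more slowly than $(NT)^{-1/4}$.

\section{Discussions}

\noindent\textbf{Nonlinear dynamics:} The autoregression enters the general estimator only at the last step. The same argument recovers the whole law of the latent process.

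\begin{theorem}\label{t.law}
Let $Y_t=\gamma+g_t(\lambda F_t+\xi_t)+v_t$ with $\lambda\neq0$, where $\{F_t\}$, $\{g_t\}$ and $\{(\xi_t,v_t)\}$ are independent, $Eg_t=1$ and $E\xi_t=Ev_t=0$. Suppose that $g_t$ is bounded, that $\xi_t$ and $v_t$ have finite moment generating functions near zero, and that the support of every finite dimensional distribution of $\{F_t\}$ and of $\{g_t\}$ has an interior point. Then the law of $\{(Y_t,F_t^\dagger)\}$, with $a$ and $h$ unknown, determines the laws of $\{g_t\}$ and $\{(\xi_t,v_t)\}$.
\end{theorem}

\noindent\textbf{Several factors:} Suppose that there is a known number $R$ of factors, with positive definite $\Sigma_\lambda$ and $\Sigma_F$. Theorem~\ref{t.main} remains true for $\hat\alpha_S$ if $\hat C_{it}$ uses $R$ principal components and $\lambda_i'\Sigma_F\lambda_i$ replaces $\lambda_i^2$ in Assumption~\ref{a.simple}. The proof is in Section~\ref{s.ext}.

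\bigskip
\noindent\textbf{Limitations:} Identification rests on the independence of the slope from the other errors, and on the error distributions not moving with the factor. Both restrictions are part of the model of LMW, but we lean on them more heavily. Cyclical skewness in $\epsilon_{it}$, for instance, would make $a_{ik}$ in \eqref{third} vary over time. Our moment conditions are also stronger than theirs.

The results are asymptotic, and we report no simulations. We do not claim efficiency beyond the rate. In particular, $\hat\alpha_G$ uses fourth moments and weights the units by $\lambda_i^{16}$, so it may need very large samples. The sharp dependence on $\sigma$ is established only under Assumption~\ref{a.simple}.

\section{Supplementary Appendix}

\subsection{Polynomial Statistics of the Panel}

We will show that both estimators are, up to a negligible error, ratios of polynomials in the data. This subsection treats such polynomials by a two-way version of the projection method of Hoeffding (1948).

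Let $X_{it}=(Y_{it},Y_{it-1},Y_{it-2})$ and $\mathbf F_t=(F_t,F_{t-1},F_{t-2})$. An \emph{array moment} is a statistic
\begin{equation}
V=\frac1{N^pT^q}\sum_{i_1,\dots,i_p=1}^N\ \sum_{t_1,\dots,t_q=1}^T\ \prod_{r=1}^p\prod_{s=1}^q\phi_{rs}(X_{i_rt_s}), \label{array}
\end{equation}
where $p$ and $q$ are fixed and each $\phi_{rs}$ is a fixed monomial, possibly equal to one. Put $m_{rs}(i,t)=E_\ast\phi_{rs}(X_{it})$ and $u_{rs}(i,t)=\phi_{rs}(X_{it})-m_{rs}(i,t)$. Let $V^\circ$ be \eqref{array} with each $\phi_{rs}$ replaced by $m_{rs}$. Let $J_i/N$ be the part of the sum $V-V^\circ$ in which at least one unit index equals $i$. These definitions extend linearly to finite linear combinations, which we write with common $p$ and $q$ by adding factors equal to one.

\begin{lemma}\label{l.array}
Let Assumption~\ref{a.basic} hold, and let $V$ be a linear combination of array moments.

(a) $E_\ast(V-V^\circ)^2=O(N^{-2})$. The constant depends on the model only through bounds on $|\alpha_0|$ and $|F_t|$ and the bounds in Assumption~\ref{a.basic}(ii)--(iii).

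(b) There are constants $b_1,b_2$ and a function $\psi$, none depending on $N$ or $T$, such that
\[
V-V^\circ=\frac1N\sum_{i}\psi_i+\frac{b_1}N+\frac{b_2}T+o_p(N^{-1}),\qquad\psi_i=\frac1T\sum_{t}\psi(\tau_i,\mathbf F_t,X_{it}).
\]

(c) For some $\omega^2<\infty$, we have $\sqrt{T/N}\sum_i\psi_i\Rightarrow\mathcal N(0,\omega^2)$ and $(T/N)\sum_iJ_i^2\to_p\omega^2$.
\end{lemma}

\noindent\textbf{Proof.} We use two facts.

(F1) Take a fixed number of monomials $\phi(X_{it})$, centered or not. Their product has bounded $E_\ast$-moments. Divide them into groups so that members of different groups belong to different units or have dates at least $k$ apart. Then the $E_\ast$-mean of the product differs from the product of the group means by at most $\delta(k)$, where $\delta$ is nonrandom and decays faster than any power.

To see this, first factor the mean over units. Within a unit, truncate the series defining $\xi_{it}$ at lag $k/2$, which has a geometrically small effect on every moment. Then cut the ordered dates at each gap of length at least $k$, and apply at each cut the inequality of Davydov (1968), $|\mathrm{Cov}(U_1,U_2)|\le12\varrho^{1/2}\|U_1\|_4\|U_2\|_4$, where $\varrho$ is the strong mixing coefficient between $U_1$ and $U_2$.

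(F2) For fixed $k$, the $E_\ast$-mean of a monomial in $(X_{it},X_{it+k})$ is a polynomial in $(\mathbf F_t,\mathbf F_{t+k})$ whose coefficients are bounded functions of $\tau_i$. A product of such means, averaged over all its indices, is therefore a polynomial in finitely many sample means over $i$ or over $t$. By the law of large numbers and the ergodic theorem, it converges in probability to a constant.

Put $\ell=N^{1/4}$. A \emph{tie} is a pair of unit indices that are equal, or a pair of date indices at most $\ell$ apart. The fraction of index configurations with at least two ties is $O(\ell^2/N^2)=O(N^{-3/2})$. The fraction with at least three ties, including one of each kind, is $O(\ell^2/N^3)=O(N^{-5/2})$. A cell $(r,s)$ is \emph{isolated} if no other cell has the same unit and a date within $\ell$. By (F1), a product with a centered factor in an isolated cell has a \emph{negligible} mean, that is, one smaller than any power of $1/N$.

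For a single array moment, write $V-V^\circ=\sum_{H\ne\emptyset}V_H$, where $V_H$ has the factors $u_{rs}$ on the set of cells $H$ and $m_{rs}$ elsewhere. The approximations in Steps 1, 2, 3 and 5 extend to linear combinations by addition, and Step 4 applies to them directly.

\begin{itemize}
\item Step 1 (linear terms). The terms with $|H|=1$ add up to $N^{-1}\sum_i\hat\psi_i$, where
\[
\hat\psi_i=\frac1T\sum_t\sum_{r,s}\hat c_{rs}(i,t)u_{rs}(i,t)
\]
and $\hat c_{rs}(i,t)$ is the average of the product of the other $m$'s with $(i_r,t_s)=(i,t)$ held fixed. By (F2), $\hat c_{rs}(i,t)$ is a finite sum of bounded functions of $(\tau_i,\mathbf F_t)$, each multiplied by a product of sample means. Replacing these means by their limits defines $\psi$. Given the types and the factor, the pairs $(\hat\psi_i,\psi_i)$ are independent with mean zero. Since $\delta$ is summable, $TE_\ast\hat\psi_i^2=O(1)$ and $\max_iTE_\ast(\hat\psi_i-\psi_i)^2=o_p(1)$.

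\item Step 2 (mean). The quantity $E_\ast V-V^\circ$ is the average of $\Delta=E_\ast\prod\phi_{rs}-\prod m_{rs}$. Without ties, $\Delta$ is negligible. Configurations with two or more ties contribute $O(N^{-3/2})$, and may be added to or removed from the sums below at that cost.

If the only tie is $i_r=i_{r'}$, then up to a negligible error $\Delta$ equals
\[
\prod_sE_\ast\left[\phi_{rs}(X_{i_rt_s})\phi_{r's}(X_{i_rt_s})\right]-\prod_sm_{rs}m_{r's}
\]
times the remaining $m$'s. By (F2), all such terms together contribute $(b_1+o_p(1))/N$.

If the only tie is $t_{s'}=t_s+k$, the corresponding expression is
\[
\prod_rE_\ast\left[\phi_{rs}(X_{i_rt_s})\phi_{rs'}(X_{i_r,t_s+k})\right]-\prod_rm_{rs}m_{rs'}
\]
times the remaining $m$'s, and it is $O(\delta(|k|))$. For each $k$, $T$ times its contribution converges in probability by (F2). Summing over $|k|\le\ell$ by dominated convergence gives $(b_2+o_p(1))/T$. The same bounds show that $|E_\ast V-V^\circ|=O(1/N)$.

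\item Step 3 (higher order terms). Let $|H|\ge2$. Then $\Var_\ast(V_H)$ is an average of covariances between two copies of the summand, and we count ties among all $2p+2q$ indices. The covariance is zero unless a unit tie links the two copies, and negligible unless a date tie links them. If these are the only two ties, just one cell of the first copy is not isolated. Then $H$ contains an isolated cell, and the covariance is again negligible. A third tie is thus needed, so that $\Var_\ast(V_H)=O(N^{-5/2})$. Steps 1 to 3 prove (a) and (b).

\item Step 4 (normality). By (F2) and dominated convergence over lags, $(T/N)\sum_iE_\ast\psi_i^2\to_p\omega^2$. A term of $E_\ast\psi_i^4$ is negligible unless each of its four dates is tied to another, which takes at least two ties. Hence $(T/N)^2\sum_iE_\ast\psi_i^4=O(N^{-1/2})$. Lyapunov's theorem, applied conditionally, gives the normal limit, and Chebyshev's inequality gives $(T/N)\sum_i\psi_i^2\to_p\omega^2$.

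\item Step 5 (the terms $J_i$). Let $J_{ir}$ be the average of $\prod\phi-\prod m$ with $i_r=i$ held fixed. Configurations that contain $i$ more than once make up a fraction $O(1/N)$ of this average, so $E_\ast(J_i-\sum_rJ_{ir})^2=O(N^{-2})$. Expand $J_{ir}$ over $H$. The terms in which $H$ is a single cell of row $r$ add up, over $r$, to $\hat\psi_i$.

Square any other term. The two copies share the fixed index, and we count ties among the resulting $2p-1$ unit indices and $2q$ date indices. Suppose that there is at most one tie. If it is a date tie between the copies, the only cell of the first copy that is not isolated lies in row $r$, so $H$ contains an isolated cell. Otherwise all cells of one copy are isolated. In both cases the mean is negligible. Hence $E_\ast(J_i-\hat\psi_i)^2=O(N^{-3/2})$ uniformly in $i$. Together with Steps 1 and 4, this proves (c). \hfill$\square$
\end{itemize}

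\subsection{Proof of Theorem~\ref{t.main}}\label{s.main}

Let $\tilde F_t=F_t-T^{-1}\sum_{s=1}^TF_s$, $S_F=T^{-1}\sum_{t=1}^T\tilde F_t^2$ and $S_\lambda=N^{-1}\sum_i\lambda_i^2$. Then $S_F\to_p\Sigma_F$ and $S_\lambda\to_p\Sigma_\lambda$. Since all moments are bounded, $\max_{i,t}|Y_{it}|=O_p(N^\eta)$ for every $\eta>0$.

\begin{itemize}
\item Step 1 (clearing denominators). For $\hat\alpha_S$, substitute $\hat\lambda_i=\sum_t\tilde Y_{it}\hat F_t/\sum_t\hat F_t^2$, and multiply the numerator and the denominator by $(NT)^{-1}(T^{-1}\sum_t\hat F_t^2)^4$. For $\hat\alpha_G$, write the OLS coefficients by Cramer's rule. Then multiply by $N^{-1}$ and by a sufficiently high power of the product of the determinants of the normalized design matrices, which are common to all units.

In each case, the numerator and the denominator become averages over $i$ of fixed polynomials in time averages of monomials in $(X_{it},\hat F_t,\hat F_{t-1},\hat F_{t-2})$. Both are homogeneous of the same even degree $2D$ in $\hat F$. For $\hat\alpha_S$ this degree is 8. For $\hat\alpha_G$, the determinants have even degrees, while $P(\hat\theta_i)$ and $Q(\hat\theta_i)$ have degree $-16$.

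\item Step 2 (removing the eigenvector). Let $e=[e_{it}]$ be the $N\times T$ matrix of residuals. By (F1),
\[
E_\ast\|e\|^4\le\sum_{i,j}E_\ast\Big(\sum_te_{it}e_{jt}\Big)^2=O(NT^2+N^2T),
\]
where $\|\cdot\|$ is the spectral norm. Since $\|\tilde Y-\lambda\tilde F'\|\le\|e\|$, the two largest eigenvalues of $M$ satisfy $\mu_1\to_p\Sigma_\lambda\Sigma_F$ and $\mu_2=O_p(N^{-1/2})$. With $\Pi=\hat\lambda\hat\lambda'/N$, we obtain
\begin{equation}
\left\|\tr(M^{12})\,\Pi-M^{12}\right\|\le N\mu_2^{12}=O_p(N^{-5}). \label{power}
\end{equation}
Let $\tilde Y_t=(\tilde Y_{1t},\dots,\tilde Y_{Nt})'$, so that $\hat F_t\hat F_s=\tilde Y_t'\Pi\tilde Y_s/N$. Multiply the expressions of Step 1 by $\tr(M^{12})^D$. In each term, pair the $2D$ factors $\hat F$ in some fixed way, and replace each $\tr(M^{12})\hat F_t\hat F_s$ by
\begin{equation}
\frac1N\tilde Y_t'M^{12}\tilde Y_s=\frac1{N^{13}T^{12}}\sum_{j_0,\dots,j_{12}}\ \sum_{s_1,\dots,s_{12}}\tilde Y_{j_0t}\Big(\prod_{l=1}^{12}\tilde Y_{j_{l-1}s_l}\tilde Y_{j_ls_l}\Big)\tilde Y_{j_{12}s}. \label{kernel}
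\end{equation}
By \eqref{power} and the bound on $\max|Y_{it}|$, this changes the numerator and the denominator by $O_p(N^{-4})$. Call the results $V_P$ and $V_Q$. When every occurrence of an average, including those in $\tilde Y$, is given its own summation index, $V_P$ and $V_Q$ are linear combinations of array moments.

The error bound also holds in each half panel. It holds uniformly over the $N$ samples that omit one unit, because deleting a row cannot increase $\|e\|$ and changes $S_\lambda$ by $O(1/N)$.

\item Step 3 (leading terms). Each factor $Y$ that arises from \eqref{kernel} occupies a cell of its own. The operation $V\mapsto V^\circ$ therefore turns \eqref{kernel} into $F_t^\dagger F_s^\dagger$, where $F_t^\dagger=(S_\lambda^{13}S_F^{12})^{1/2}\tilde F_t$. Thus $V_P^\circ$ and $V_Q^\circ$ are the expressions of Step 1 with $F^\dagger$ in place of $\hat F$, and with each time average of a monomial replaced by its $E_\ast$-mean.

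For $\hat\alpha_S$, this replaces $\hat C_{it}\hat e_{it}^2\hat e_{it-k}$ by $\lambda_i\tilde F_tE_\ast(e_{it}^2e_{it-k})$. By \eqref{third} and $\sum_t\tilde F_t=0$, the average of the latter is
\begin{equation}
2\alpha_0^{k-1}S_F\,\frac1N\sum_i\lambda_i^2\sigma_{wi}^2c_i. \label{lead}
\end{equation}
Up to the common factor $(S_\lambda S_F)^{52}$, this is $V_Q^\circ$ for $k=1$ and $V_P^\circ$ for $k=2$.

For $\hat\alpha_G$, the design matrices of $F^\dagger$ have nonsingular limits by Assumption~\ref{a.general}(i), since affine maps of $F$ preserve the span of each set of regressors. By \eqref{reg}, $\hat\theta_i$ is replaced by exactly $\theta_i$, and \eqref{PQ} applies.

We check that $\Gamma_i>0$ when $g_{it}$ has no atoms. Clearly $1,g_{it},g_{it}^2$ are linearly independent. Suppose that $k_0+k_1g_{it-1}+(k_2+k_3g_{it-1})g_{it}=0$ almost surely. If $(k_2,k_3)\ne0$, then $k_2+k_3g_{it-1}\neq0$ almost surely. In that case $g_{it}$ is a function of $g_{it-1}$, and hence of $g_{it-k}$ for every $k$. Mixing then makes $g_{it}$ independent of itself, a contradiction. So $k_2=k_3=0$, which forces $k_0=k_1=0$.

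For both estimators we conclude that $V_Q^\circ\to_pQ_0$ for a constant $Q_0\ne0$. Moreover, $\Psi=V_P-\alpha_0V_Q$ satisfies $\Psi^\circ=0$ exactly, with probability approaching one. This identity holds simultaneously in the full sample and in all the subsamples.

\item Step 4 (limit distributions). Lemma~\ref{l.array}, applied to $V_Q$ and $\Psi$, gives $V_Q\to_pQ_0$ and
\[
\hat\alpha-\alpha_0=\frac1{Q_0NT}\sum_{i,t}\psi(\tau_i,\mathbf F_t,X_{it})+\frac{\beta_1}N+\frac{\beta_2}T+o_p(N^{-1}),
\]
where $\psi$, $b_1$, $b_2$ and $\omega^2$ are those of $\Psi$, and $\beta_j=b_j/Q_0$. This proves the first claim, with $\Omega=\omega^2/Q_0^2$. Each half panel satisfies the same assumptions, and so has the same expansion with the same $\psi$, $\beta_1$ and $\beta_2$. The linear terms of two complementary halves average to that of the full panel. Hence $\tilde\alpha$ has the same linear term as $\hat\alpha$, and its bias is
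\[
3\Big(\frac{\beta_1}N+\frac{\beta_2}T\Big)-\Big(\frac{2\beta_1}N+\frac{\beta_2}T\Big)-\Big(\frac{\beta_1}N+\frac{2\beta_2}T\Big)=0 .
\]

\item Step 5 (standard error). Write $\Psi$ and $V_Q$ with the same $p$. Let $\Psi^{[i]}$ and $V_Q^{[i]}$ omit the configurations that contain unit $i$, keeping the normalization $N^{-p}T^{-q}$. Uniformly in $i$, we have $V_Q^{[i]}=V_Q+O_p(N^{-3/4})$ and, by Step 2, $\hat\alpha_{(-i)}-\alpha_0=\Psi^{[i]}/V_Q^{[i]}+O_p(N^{-4})$. By Step 3, $\Psi-\Psi^{[i]}=J_i/N$. As $\Psi=O_p(1/N)$, it follows that
\[
\hat\alpha_{(-i)}-\hat\alpha=-\frac{J_i}{NV_Q^{[i]}}+O_p(N^{-7/4})
\]
uniformly in $i$. The squared remainders contribute $NT\cdot N\cdot O_p(N^{-7/2})=o_p(1)$ to $NT\,\widehat{se}^{\,2}$. Lemma~\ref{l.array}(c) and the Cauchy--Schwarz inequality now give $NT\,\widehat{se}^{\,2}\to_p\Omega$. \hfill$\square$
\end{itemize}

\subsection{Proofs of Theorems~\ref{t.necessity} and~\ref{t.rate}}

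\begin{itemize}
\item Theorem~\ref{t.necessity}(a). Normalize spectra so that unit white noise has spectrum one. For $\alpha\in[1/4,3/4]$ let
\[
p_\alpha(x)=\frac1{14}\cdot\frac{1-\alpha^2}{1-2\alpha\cos x+\alpha^2}\in\left[\frac1{98},\frac12\right].
\]
This is the spectrum of an AR(1) process with coefficient $\alpha$ and variance $1/14$. Let $S,Z,U,W$ be independent arrays of iid standard normals. For an even function $\varphi$, let $\varphi\cdot S$ denote $S$ filtered over time with transfer function $\varphi$. Set $\gamma_i=0$, $\lambda_i=1$, $f_t=F_t-\alpha F_{t-1}$, $w=\sigma W$ and
\[
\xi^\alpha=p_\alpha\cdot S+\sqrt{p_\alpha(1-p_\alpha)}\cdot Z,\qquad v^\alpha=S-\xi^\alpha+U .
\]
The spectra of $\xi^\alpha$ and $v^\alpha$ are $p_\alpha$ and $2-p_\alpha$, and their cross spectrum is $p_\alpha(1-p_\alpha)-p_\alpha(1-p_\alpha)=0$. So $\xi^\alpha$ is a Gaussian AR(1) process that is independent of $v^\alpha$.

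For a Gaussian process, the strong mixing coefficient is at most the largest correlation between linear functions of the past and of the future (Kolmogorov and Rozanov, 1960). The spectrum of $v^\alpha$ is at least one, so at lag $k$ this correlation is at most $\sum_{j\ge k}\alpha^j/14$. Assumption~\ref{a.basic} thus holds uniformly in $\alpha$ and $\sigma$. The data are
\begin{equation}
Y_{it}=F_t+S_{it}+U_{it}+\sigma W_{it}(F_t+\xi_{it}^\alpha). \label{family}
\end{equation}
Given $\{F_t\}$, they are uncorrelated, with means $F_t$ and variances $2+\sigma^2(F_t^2+1/14)$. For $\sigma=0$ they do not involve $\alpha$ at all.

\item Theorem~\ref{t.necessity}(b). Take $f_t=1-\alpha_0$, so that $F_t=1$. Let $\xi$ and $\xi'$ be Gaussian AR(1) arrays with the two given coefficients, and let $g$ and $g'$ be iid $\mathcal N(1,1)$ arrays, all four independent. Put
\[
Y_{it}=g_{it}(\lambda_i+\xi_{it})+g_{it}'(\lambda_i+\xi_{it}').
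\]
Either summand can be taken as $g_{it}Y_{it}^{\ast}$ and the other as $\gamma_i+v_{it}$, with $\gamma_i=\lambda_i$.

\item Theorem~\ref{t.rate}(a). We may pass to subsequences. If $\sigma^2N$ is bounded, the claim follows from the truncation, so let $\sigma^2N\to\infty$. The law of $\{F_t\}$ is fixed, and $\lambda_i^2$ and $\lambda_i^2c_i$ are iid and uniformly bounded. By \eqref{lead} and Chebyshev's inequality, $|V_Q^\circ|/\sigma^2$ is bounded away from zero with probability approaching one. Lemma~\ref{l.array}(a) and the error bound in Step 2 of Section~\ref{s.main} are uniform over the class. Hence
\[
\hat\alpha_S-\alpha_0=\frac{O_p(1/N)}{V_Q^\circ+O_p(1/N)}=O_p\left(\frac1{\sigma^2\sqrt{NT}}\right).
\]

\item Theorem~\ref{t.rate}(b). The family \eqref{family} lies in $\mathcal M(\sigma)$, since $c_i=\alpha/14\ge1/56$. Let the estimator also use $(F,S,Z)$, whose law does not depend on $\alpha$. Given these, the $Y_{it}$ are independent normals with means $F_t+S_{it}$ and variances $1+\sigma^2(F_t+\xi_{it}^\alpha)^2$. The Kullback--Leibler divergence between normals with equal means and variances $x,y\ge1$ is
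\[
\tfrac12\left(x/y-1-\log(x/y)\right)\le\tfrac12\left(x/y+y/x-2\right)\le\tfrac12(x-y)^2 .
\]
Both transfer functions in $\xi^\alpha$ are Lipschitz in $\alpha$, uniformly over frequencies. So $\xi_{it}^\alpha-\xi_{it}^{\alpha'}$ is normal with standard deviation $O(|\alpha-\alpha'|)$. The divergence between the models $\alpha$ and $\alpha'$ is therefore at most
\[
\frac{\sigma^4}2\sum_{i,t}E\left[(\xi_{it}^\alpha-\xi_{it}^{\alpha'})^2(2F_t+\xi_{it}^\alpha+\xi_{it}^{\alpha'})^2\right]\le K\,NT\sigma^4(\alpha-\alpha')^2
\]
for a constant $K$. Take $\alpha=1/4$ and $\alpha'=\alpha+2c\,r_{NT}(\sigma)$, where $c\le1/4$ and $4Kc^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. An estimate cannot be closer than $c\,r_{NT}(\sigma)$ to both values, so the two error probabilities add up to at least $3/4$. \hfill$\square$
\end{itemize}

\subsection{Proofs for Section 4}\label{s.ext}

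\begin{itemize}
\item Theorem~\ref{t.law}. Use the representation \eqref{rc} on any finite set of dates. As in \eqref{reg}, the conditional moments of the $Y_t$ given the $F_t^\dagger$ are polynomials whose coefficients are known multiples of the joint moments of the $(A_t,B_t)$. By the support condition, these coefficients are determined. They determine the law of $\{(A_t,B_t)\}$, because its moment generating functions are finite near zero. As $g_t=B_t/EB_t$, we know the law of $\{(A_t,g_t)\}$. Now apply the same argument to $A_t=(\gamma+v_t)+g_t(a\lambda+\xi_t)$, with $g_t$ as the regressor. This gives the law of $\{(\gamma+v_t,\,a\lambda+\xi_t)\}$, and centering gives that of $\{(v_t,\xi_t)\}$.

\item Several factors. Now $\hat C_t=\Pi\tilde Y_t$, where $\Pi$ projects on the $R$ leading eigenvectors of $M$. Let $\chi_j$ be the $j$th elementary symmetric function of the eigenvalues of $M^{12}$, with $\chi_0=1$. By Newton's identities, $\chi_j$ is a fixed polynomial in the traces of powers of $M^{12}$. Put
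\[
G=\sum_{j=1}^R(-1)^{j-1}\chi_{R-j}M^{12j}.
\]
If $M$ had rank $R$, the Cayley--Hamilton theorem on its range would give $G=\chi_R\Pi$. Since $\mu_{R+1}=O_p(N^{-1/2})$, we have $\|G-\chi_R\Pi\|=O_p(N^{-5})$, which replaces \eqref{power}.

Multiply both sums in \eqref{simple} by $\chi_R^4/(NT)$ and replace $\chi_R\Pi$ by $G$. The results are linear combinations of array moments, in which each $Y$ arising from $G\tilde Y_t$ or from a trace has its own cell. In their leading terms, $M$ is replaced by its noise free version of rank $R$, so $\hat C_{it}$ becomes $\lambda_i'\tilde F_t$. Equations \eqref{third} and \eqref{lead} hold with $\lambda_i'F_t$ and $\lambda_i'S_F\lambda_i$ in place of $\lambda_iF_t$ and $S_F\lambda_i^2$. Steps 4 and 5 of Section~\ref{s.main} are unchanged. \hfill$\square$
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
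\item Bai, J. and P. Mones (2026). Likelihood and order selection for ARMA dynamics in panel models with interactive effects. arXiv:2612.32262.
\item Ben-Moshe, D., X. D'Haultf\oe uille and A. Lewbel (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. \emph{Journal of Econometrics} 200, 207--222.
\item Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics} 20, 1970--1984.
\item Bound, J. and A. Krueger (1991). The extent of measurement error in longitudinal earnings data: Do two wrongs make a right? \emph{Journal of Labor Economics} 9, 1--24.
\item Davydov, Y. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.
\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.
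\item Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312.
\item Gottschalk, P. and M. Huynh (2010). Are earnings inequality and mobility overstated? The impact of nonclassical measurement error. \emph{Review of Economics and Statistics} 92, 302--315.
\item Griliches, Z. and J. Hausman (1986). Errors in variables in panel data. \emph{Journal of Econometrics} 31, 93--118.
\item Hayakawa, K. and T. Yamagata (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Hu, Y., R. Moffitt and Y. Sasaki (2019). Semiparametric estimation of the canonical permanent-transitory model of earnings dynamics. \emph{Quantitative Economics} 10, 1495--1536.
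\item Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv:2501.06777.
\item Kolmogorov, A. and Y. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications} 5, 204--208.
\item Lee, N., H. R. Moon and M. Weidner (2012). Analysis of interactive fixed effects dynamic linear panel regression with measurement error. \emph{Economics Letters} 117, 239--242.
\item Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica} 65, 1201--1213.
\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business and Economic Statistics} 30, 67--80.
\item Okui, R. and T. Yanagi (2019). Panel data analysis with heterogeneous dynamics. \emph{Journal of Econometrics} 212, 451--475.
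\item Schennach, S. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica} 75, 201--239.
\end{list}}

\end{document}
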